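# The Limits of Front-Loading Safety Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator divides an AI lab's compute among capability research, safety research, and customers. Gan (2026a) shows that, with square-root returns, safety compute should fall relative to customer compute over the takeoff period. This paper determines how far that conclusion extends. Let $\varepsilon,\alpha,\eta\in(0,1)$ be the elasticities of the three uses. Suppose that safety productivity is constant, state risk does not fall with capability, compute growth at least offsets discounting, and customers can use any share. Consider optimal rules that always fund both safety and customers. The safety share itself is nonincreasing in every such economy if and only if $\eta\ge\varepsilon$. Its ratio to the customer share is nonincreasing in every such economy if and only if $\alpha\varepsilon\le\eta\le\alpha$. When $\eta<\varepsilon$, the safety share can rise, and the sharp bound on the rise is the factor $(\varepsilon/\eta)^{1/(1-\alpha)}$. There are then economies in which one feasible rule holds catastrophe probability below 1 percent, while every feasible rule with a nonincreasing safety share leaves it above 99 percent. The results follow from two indices that never fall along an optimum, and from a converse that makes a prescribed path globally optimal.

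## 1 Introduction

A rule that reserves compute for AI safety has to say when the compute is spent. There is a strong case for spending it early. Early knowledge protects against more of the later hazard, and early compute is worth less to customers. Gan (2026a, Proposition 4) proves a version of this case in a model with three uses of compute. If safety learning and customer services both have square-root returns, the ratio of safety compute to customer compute falls along interior stretches of a regular optimum.

Gan notes what this leaves open. The safety share itself might rise, since capability research moves too. Other curvatures are not covered. Neither are junctions with the development deadline, or periods in which serving capacity binds. This paper asks which of these gaps can be closed, and gives counterexamples for those that cannot.

The model is Gan's, with constant safety productivity and general elasticities: $\varepsilon$ for capability research, $\alpha$ for safety learning, and $\eta$ for customer services. Compute growth at least offsets discounting throughout. The positive results assume that state risk does not fall with capability and that customers can use any share of compute. They apply to every optimum that keeps the safety and customer shares positive.

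The first result is that an optimal path obeys two laws (Proposition 1). One says that customer services gain weight relative to safety learning. It is Gan's result, written for general elasticities. The other is new: the value of the whole compute stock, measured in safety learning, never falls. Both hold over the entire takeoff period, however often the deadline binds. In the square-root baseline, the second law says that the safety share itself never rises.

The second result is that there is no third local law (Proposition 2). Take any short smooth arc of positive shares along which both indices have positive derivatives. Run quickly enough, it is the unique global optimum of an economy with increasing state risk.

The third result is the exact range of front-loading (Proposition 3). The safety share is nonincreasing in every economy exactly when $\eta\ge\varepsilon$. The safety-to-customer ratio is nonincreasing in every economy exactly when $\alpha\varepsilon\le\eta\le\alpha$. At the baseline $\alpha=\varepsilon=1/2$, square-root service value is the only curvature that delivers both.

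The fourth result is a lower bound for front-loaded rules (Proposition 4). When $\eta<\varepsilon$, requiring a nonincreasing safety share can raise catastrophe probability from nearly zero to nearly one. When $\eta<\alpha\varepsilon$, so can requiring a nonincreasing ratio. These economies have short takeoff periods, productive safety research, and late hazard. The range of curvatures matters, because Gan (2026a, Section 5.4) reads short-run estimates of token demand as implying $\eta$ near zero. A binding serving capacity produces the same failure even with square-root returns (Corollary 2).

The closest work is Gan (2026a), whose Appendix B.4 derives the first-order condition behind the first index. Gan (2026b) compares early and late pauses in the same technology. It also identifies the research share that holds delay constant, which is used below to handle the deadline. Cotton-Barratt (2015) argues for early work on existential risk. In Jones (2016) and Aschenbrenner (2020), safety spending rises when the marginal utility of consumption falls fast enough with growth. In Bostrom (2026), fast development followed by a late pause is often best. The reversal here occurs with constant safety productivity, and while the weight on customer services is rising. It comes from the compute that capability research releases.

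The converse belongs to the literature on inverse optimal problems (Kurz, 1969; Boldrin and Montrucchio, 1986; Mitra and Sorger, 1999). That literature rationalizes behavior by constructing a concave objective. Here the returns to compute are fixed in advance, and the objective need not be convex in the controls, so global optimality requires a separate argument. The second index is a normalized Hamiltonian, read as a measure of output in the manner of Weitzman (1976).

## 2 The allocation problem

### 2.1 Capability, knowledge, and risk

Installed compute is $e^{Gt}$, with $G>0$. A *rule* is a measurable path of nonnegative shares $x,s,i$ for capability research, safety research, and customers, with $x+s+i=1$. Capability $F$ and safety knowledge $S$ start at zero and follow

$$
\dot F=\phi(F)\,(xe^{Gt})^{\varepsilon},\qquad
\dot S=\sigma y(s),\qquad
y(s)=\psi+(1-\psi)(s/s_0)^{\alpha}. \tag{1}
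$$

Here $\varepsilon,\alpha\in(0,1)$, $\psi\in[0,1)$, and $\sigma>0$. Write $\gamma=\varepsilon G$. The takeoff period ends at the first date $T$ with $F=1$. The hazard rate, cumulative hazard, and catastrophe probability are

$$
\lambda=[h(F)+k(F)\dot F]e^{-S},\qquad
H=\int_0^T\lambda\,dt+\Phi e^{-S(T)},\qquad
P=1-e^{-H}. \tag{2}
$$

State risk $h\ge0$, step risk $k\ge0$, and research productivity $\phi>0$ are continuously differentiable on $[0,1]$. The constant $\Phi\ge0$ measures danger after completion. Assume $\Phi+h(1)+k(1)>0$. Then the remaining hazard

$$
A(t)=\int_t^T\lambda\,du+\Phi e^{-S(T)}
$$

is positive before completion.

### 2.2 Services, the budget, and the deadline

The discounted service flow and its total are

$$
b=e^{\kappa t+\eta\mu F}\min\{i,\bar\imath\}^{\eta},\qquad
J=\int_0^T b\,dt+V_c(T),\qquad
V_c(T)=\int_T^\tau e^{\kappa t+\eta\mu}\,i_c^{\eta}\,dt. \tag{3}
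$$

Here $\eta\in(0,1)$, model quality is $e^{\mu F}$ with $\mu\ge0$, and $\kappa=\eta G-r$. The discount rate satisfies $0\le r\le\eta G$, so $\kappa\ge0$. Customers receive the share $i_c\in(0,1]$ after completion. Serving capacity is $\bar\imath=1$ everywhere except in Corollary 2(b).

The reference rule has constant positive shares $(x_0,s_0,i_0)$. It reaches $F$ at date $t_0(F)$, finishes at $T_0$, and delivers services $J_0$. *Full redeployment* means $i_c=1-s_0$. The delay of a rule at date $t$ is $D(t)=t-t_0(F(t))$. The regulator solves

$$
\min H\quad\text{subject to}\quad J_0-J\le B,\qquad D(t)\le L\ \text{ for all } t\le T, \tag{4}
$$

where $L>0$ and $\tau\ge T_0+L$. The second constraint says that no milestone is more than $L$ months late. The budget $B$ may be any number, and the results say when it is positive.

An *economy* is a choice of these primitives. An optimum is *interior* if $s>0$ and $i>0$ almost everywhere. Research may pause, and the deadline may bind on any set of dates. Statements about shares hold after changing them on a null set.

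## 3 What every optimal allocation must do

Two functions of the current shares organize the analysis:

$$
\beta=\frac{y'(s)\,i^{1-\eta}}{\eta},\qquad
\Omega=y(s)+y'(s)\left(\frac x\varepsilon+\frac i\eta\right). \tag{5}
$$

The *customer weight* $\beta$ is the weight on services $i^\eta$ that makes the regulator indifferent between the last unit of safety compute and the last unit of customer compute. The *stock value* $\Omega$ adds up what the three uses produce. The marginal unit of compute is worth $y'(s)$, so research output is worth $y'(s)x/\varepsilon$ and services are worth $y'(s)i/\eta=\beta i^\eta$.

Three steps show that neither index falls.

*Step 1: the customer weight.* Equal marginal values make $\beta$ proportional to $e^{\kappa t+\eta\mu F}/A$. The numerator never falls and the denominator never rises.

*Step 2: quality cancels.* A better model makes serving customers more valuable. It makes further research less valuable by the same amount, because less remains to be gained by finishing. So quality drops out of the stock value. Wherever the deadline is slack,

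$$
\dot\Omega=y'(s)\left[\Big(\gamma+\frac\lambda A\Big)\frac x\varepsilon+\Big(\kappa+\frac\lambda A\Big)\frac i\eta\right]
+\frac{[h'(F)+\sigma y(s)k(F)]\,e^{-S}\dot F}{\sigma A}. \tag{6}
$$

*Step 3: the deadline.* While the deadline binds, the research share is constant. At a constant research share, $\Omega$ moves in the same direction as $\beta$.

**Proposition 1 (Two monotone indices).** *Along any interior optimum, $\beta$ is nondecreasing, and (6) holds wherever $D<L$. If $h$ is nondecreasing, $\Omega$ is nondecreasing over the whole takeoff period.*

Appendix A.1 gives the proof. Step risk may have any shape.

In the square-root baseline, $\varepsilon=\alpha=\eta=1/2$, the stock value is

$$
\Omega=\psi+\frac{1-\psi}{\sqrt{s_0s}}.
$$

So nondecreasing state risk implies that the safety share never rises, whatever research does. Where the deadline is slack, (6) and $\gamma\ge\kappa$ also give a rate:

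$$
\frac{d}{dt}\log\frac{s}{1-s}\le-2\kappa-\frac{2\lambda}{A}.
$$

At Gan's calibration, $2\kappa$ corresponds to a decline of about 10 percent a month. Gan obtains this minimum decline for safety relative to customers. It also holds for safety relative to all other compute.

## 4 Which allocations can be optimal

The converse starts from a path of shares and builds an economy around it.

*Step 1: recover the primitives.* The customer weight determines how quality must have grown. Equation (6) determines how hazard must have accrued.

*Step 2: compare at equal capability.* Any other rule reaches each capability at a different date and with different knowledge. Its departure from the prescribed shares has a quadratic cost.

*Step 3: bound the indirect effects.* The changes in dates and knowledge could offset that cost. They cannot when $\kappa$ is small and either state risk is absent or $\sigma$ is small.

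**Proposition 2 (Prescribed paths are optimal).** *Fix the elasticities, $\psi$, the reference shares, $i_c$, and a bound $\bar G>0$. Fix a smooth path of positive shares on $[0,T^*]$. There is $\bar\kappa>0$ such that the following hold whenever $G\le\bar G$ and $\kappa\le\bar\kappa$.*

*(a) Suppose $\dot\beta>0$ and $\min_t\Omega>\beta(T^*)\,i_c^\eta$. For every sufficiently small $\sigma$, the path is the unique optimum of an economy with $k=0$ and $\Phi>0$. If also $\dot\Omega>\bar Gxy'(s)$, then $h$ is increasing.*

*(b) Suppose $\dot\Omega>\bar Gxy'(s)$, the ratio $\beta/\Omega$ has a positive derivative, and $x$ decreases strictly from $x(0)\le x_0$. For every $\sigma>0$, the path is the unique optimum of an economy with $h=0$ and $\Phi>0$. If $\sigma$ is large, $k$ is increasing.*

*In both cases the budget is positive if $x\le x_0$ and $i\le i_0\le i_c$ throughout, with $x<x_0$ somewhere.*

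Appendix A.2 gives the proof. Optimality is over all measurable rules.

The conditions are close to necessary for short arcs. With nondecreasing $h$ and a slack deadline, (6) already implies $\dot\Omega\ge Gxy'(s)$. Also $\Omega>\beta$ at any positive shares (Appendix A.1), so the condition involving $i_c$ holds on every short arc.

The bounds on $G$ and $\kappa$ can be traded for a short takeoff period. Multiply $G,r,\phi,\sigma,h$ by a constant and divide $L,\tau,B$ by it. This runs every rule faster by that constant and preserves its hazard and feasibility. Now suppose a path satisfies (a) or (b) with only $\dot\Omega>0$ in place of $\dot\Omega>\bar Gxy'(s)$. It satisfies the original condition for small $\bar G$. So, *for any given $G$ and $r$, it is optimal when run quickly enough.* Call this step *rescaling*.

An explicit example needs no rescaling. Keep Gan's values $\varepsilon=\alpha=\psi=1/2$, $G=(\log2)/6$, and $r=0.0025$ a month. Keep the reference shares $(0.50,0.05,0.45)$ and full redeployment, and take any $\sigma$. Set $\eta=r/G\approx0.0216$, so that $\kappa=0$. Under marginal pricing this curvature corresponds to a demand elasticity of about 1.02. For $0\le t\le20$ months, let

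$$
x=0.50-0.0145\,t,\qquad s=0.20+0.007\,t,\qquad i=0.30+0.0075\,t. \tag{7}
$$

This path satisfies part (b), as Appendix A.2 checks. So it is the unique optimum for some hazard, quality growth, research productivity, deadline, and positive budget. Safety rises from 20 to 34 percent of compute, and it rises relative to customer compute at every date.

## 5 How far front-loading extends

### 5.1 The exact range

The safety share and the safety-to-customer ratio are the cases $\theta=0$ and $\theta=1$ of $s/i^\theta$. By Propositions 1 and 2, such a ratio is always front-loaded exactly when raising either index cannot raise it. Define

$$
\theta_-=\frac{\max\{0,\,1-\eta/\varepsilon\}}{1-\alpha},\qquad
\theta_+=\frac{1-\eta}{1-\alpha}.
$$

**Proposition 3 (The range of front-loading).** *Fix $\varepsilon,\alpha,\eta,\psi,G,r$. The ratio $s/i^\theta$ is nonincreasing along every interior optimum of every economy with nondecreasing $h$ if and only if $\theta_-\le\theta\le\theta_+$. In particular:*

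*(a) the safety share has this property if and only if $\eta\ge\varepsilon$;*

*(b) the ratio $s/i$ has this property if and only if $\alpha\varepsilon\le\eta\le\alpha$.*

*For $\theta$ outside the interval, the ratio rises throughout the unique optimum of an economy with increasing $h$, full redeployment, and a positive budget.*

Appendix A.3 proves the results of this section.

Part (a) compares two responses to better quality. Quality moves a given amount of value from research to customers. At a fixed price of compute, customers absorb compute in proportion to $\eta/(1-\eta)$, and research releases it in proportion to $\varepsilon/(1-\varepsilon)$. If $\eta<\varepsilon$, research releases more than customers absorb, and safety receives part of the surplus. If $\eta<\alpha\varepsilon$, safety can even grow faster than customer use.

The upper limit in part (b) has a different source. Rising state risk makes speed more valuable and draws compute from both other uses. When $\eta>\alpha$, customers give up compute proportionally faster than safety does.

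**Table 1: What can rise at an interior optimum when $\varepsilon=\alpha=1/2$ and $h$ is nondecreasing**

| Service curvature | Safety share | Safety-to-customer ratio |
|---|---|---|
| $\eta<1/4$ | can rise | can rise |
| $1/4\le\eta<1/2$ | can rise | never rises |
| $\eta=1/2$ | never rises | never rises |
| $\eta>1/2$ | never rises | can rise |

Where the safety share can rise, the stock value still limits the rise.

**Corollary 1 (The largest possible rise).** *Let $\eta<\varepsilon$ and let $h$ be nondecreasing. Along any interior optimum and for $t_1<t_2$,*

$$
\frac{s(t_2)}{s(t_1)}<\Lambda=\left(\frac\varepsilon\eta\right)^{1/(1-\alpha)}.
$$

*No smaller constant works, even among economies with full redeployment and a positive budget.*

With $\varepsilon=\alpha=1/2$, the factor is 4 at $\eta=1/4$ and 25 at $\eta=1/10$.

### 5.2 What insisting on front-loading can cost

A rising optimum would matter little if some front-loaded rule were always nearly as good. That is not so. In Proposition 2(b), the same path is optimal at every safety productivity. A front-loaded rule must stay a fixed distance from that path, and higher productivity magnifies the loss.

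**Proposition 4 (A lower bound for front-loaded rules).** *Fix $\varepsilon,\alpha,\eta,\psi,G,r$, and let $\theta<\theta_-$. For every $\delta\in(0,1)$ there is an economy with full redeployment, a positive budget, no state risk, increasing step risk, and no danger after completion, in which:*

*(a) some feasible rule has $P<\delta$;*

*(b) every feasible rule for which $s/i^\theta$ is nonincreasing, over the dates with $s,i>0$, has $P>1-\delta$.*

The proposition covers the safety share when $\eta<\varepsilon$, and the safety-to-customer ratio when $\eta<\alpha\varepsilon$. Part (b) includes every feasible constant-share rule.

### 5.3 Two assumptions that cannot be dropped

The positive results need no restriction on when the deadline binds. They do need the assumptions on state risk and serving capacity.

**Corollary 2 (Falling state risk and binding capacity).** *Fix any elasticities, including the square-root baseline.*

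*(a) If $h$ need not be monotone, every smooth safety path with values in $(0,1)$ belongs to the unique optimum of some economy.*

*(b) Let $\bar\imath=i_c=i_0$. Every smooth, strictly increasing safety path with values in $[s_0,1-i_0)$ belongs to the unique optimum of an economy with $h=0$ and a positive budget. Customers stay at $i_0$ along it. With this capacity in place of full redeployment, the conclusion of Proposition 4 holds for every $\theta$.*

Part (b) is Gan's no-redeployment case. Customers at capacity cannot take the compute that research releases, so all of it goes to safety.

## 6 Implementation and conditional predictions

Both indices can be computed from compute shares and the learning curve. Whether they rise depends only on the shares and the three elasticities. An auditor could therefore test a proposed schedule without knowing the level of hazard, safety productivity, or the budget. Under the assumptions of Proposition 1, an interior schedule on which either index falls is not optimal.

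The results also show which measurement matters. Before requiring a declining safety share, a regulator should compare the elasticity of service value with that of capability research. If the first is at least as large, the requirement excludes no interior optimum. If it is smaller, the answer depends on the hazard and on how fast quality grows.

The analysis has four limits. First, safety productivity is constant, knowledge does not decay, and safety work does not advance capability. Second, Proposition 1 describes interior optima of (4). It does not assert that every economy has one, and it omits the extra bounds on shares used in Gan's numerical work. Third, the counterexamples choose the hazard, quality growth, and research productivity. They do not show a reversal under Gan's calibrated hazard. Fourth, Proposition 4 concerns $\theta<\theta_-$. For $\theta>\theta_+$ the paper proves that front-loading can fail, but not that the loss can be large.

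## 7 Conclusion

In the square-root model, with nondecreasing state risk and slack serving capacity, the case for early safety is stronger than was known. The safety share itself never rises along an interior optimum, even across the deadline. But that model lies on the edge of the range in which this is true. Once service value has more curvature than capability research, better models can release compute to safety, and front-loading can be arbitrarily costly. Under the stated assumptions, what holds for all elasticities is that the customer weight and the stock value never fall.

## Appendix A: Proofs

### A.1 What every optimal allocation must do

Two static facts are used repeatedly.

First, fix $x\in[0,1)$ and $\beta>0$. Exactly one positive pair $(s,i)$ with $s+i=1-x$ has customer weight $\beta$. Write $\Omega(x,\beta)$ for its stock value. At fixed $\beta$, both $s$ and $i$ fall as $x$ rises. At fixed $x$, $s$ falls as $\beta$ rises. Differentiating $\Omega=y+y'x/\varepsilon+\beta i^\eta$ gives

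$$
d\Omega=y'\,(1/\varepsilon-1)\,dx+i^\eta\,d\beta+(x/\varepsilon)\,y''\,ds.
$$

Since $y''<0$, the function $\Omega(x,\beta)$ is strictly increasing in both arguments. It is continuous and tends to infinity as $x\to1$.

Second, for real $w$ and $\beta>0$, consider

$$
\max\{\,wx^\varepsilon+y(s)+\beta i^\eta:\ x+s+i=1,\ x,s,i\ge0\,\}. \tag{8}
$$

The maximizer is unique. It has $s,i>0$ and customer weight $\beta$. If $w\le0$ then $x=0$, and otherwise $\varepsilon wx^{\varepsilon-1}=y'(s)$. In either case $wx^\varepsilon=y'(s)x/\varepsilon$, so the maximum is $\Omega$. The maximizer is continuous in $(w,\beta)$. By the envelope theorem, the maximum is continuously differentiable, with gradient $(x^\varepsilon,i^\eta)$. Any positive shares solve (8) for some $(w,\beta)$, and comparison with $i=1$ gives $\Omega>\beta$.

**Proof of Proposition 1.**

*Step 1: the customer weight.* Hold the optimal $x(\cdot)$ fixed, and with it $F$ and $T$. Then $H$ is convex and $J$ is concave in $s(\cdot)$. The choice $s=0$ meets the budget strictly. So there is $\nu\ge0$ such that the optimal $s(\cdot)$ minimizes $H-\nu J$. Take bounded variations on the sets where $s,i\ge1/n$, for $n=1,2,\dots$. They give

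$$
\sigma Ay'(s)=\nu\eta\,e^{\kappa t+\eta\mu F}\,i^{\eta-1}\quad\text{almost everywhere.} \tag{9}
$$

Hence $\nu>0$ and $\beta(t)=\nu e^{\kappa t+\eta\mu F}/(\sigma A)$. This function is continuous and nondecreasing on $[0,T)$.

*Step 2: a slack deadline.* Let $I$ be a component of the open set $\{t\in(0,T):D(t)<L\}$. If $x=0$ almost everywhere on $I$, then $\Omega=\Omega(0,\beta(t))$ there. So $\dot\Omega=i^\eta\dot\beta=(\kappa+\lambda/A)\beta i^\eta$, which is (6).

Otherwise take any $[t_1,t_2]\subset I$ on which $x$ is not almost everywhere zero. Use the state $Z=\int_0^F du/\phi(u)$, for which $\dot Z=x^\varepsilon e^{\gamma t}$. Vary the rule only on $[t_1,t_2]$, keeping $Z(t_2)$ fixed and not lowering services. Variations whose states are uniformly close to the optimum are feasible in (4). Hazard after $t_2$ is a constant times $e^{-S(t_2)}$. So the optimum is a local minimizer of a control problem with endpoint constraints and no state constraint.

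Apply Pontryagin's maximum principle (Clarke, 2013, Chapter 22). It provides constants $p_0,\nu'\ge0$ and an absolutely continuous costate $q$, not all zero, with the following properties. The costate of $S$ is $p_0A$. At almost every date the shares maximize

$$
\mathcal H=(q-p_0k\phi e^{-S})\,x^\varepsilon e^{\gamma t}-p_0he^{-S}+p_0A\sigma y(s)+\nu'b,
$$

and $\dot q=-\partial\mathcal H/\partial Z$.

If $p_0=\nu'=0$, then $q$ is a nonzero constant, and $x$ is identically zero or identically one on the interval. Both are excluded. Since $s,i>0$, their marginal values in $\mathcal H$ are equal, and (9) gives $\nu'=p_0\nu$. Hence $p_0>0$. Normalize $p_0=1$.

Put $W=q-k\phi e^{-S}$. In its derivative, the terms containing $(k\phi)'$ cancel, leaving

$$
\dot W=\phi\,[(h'+\sigma yk)e^{-S}-\eta\mu\nu b].
$$

The shares solve (8) with $w=We^{\gamma t}/(\sigma A)$. So they are continuous on the interval, and $\dot\Omega=x^\varepsilon\dot w+i^\eta\dot\beta$. Using $\dot A=-\lambda$ and $\nu b=\sigma A\beta i^\eta$,

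$$
x^\varepsilon\dot w=\Big(\gamma+\frac\lambda A\Big)\frac{y'x}{\varepsilon}+\frac{(h'+\sigma yk)e^{-S}\dot F}{\sigma A}-\eta\mu\dot F\,\beta i^\eta,
$$

$$
i^\eta\dot\beta=\Big(\kappa+\frac\lambda A+\eta\mu\dot F\Big)\beta i^\eta.
$$

Their sum is (6). Such intervals exhaust $I$. If $h'\ge0$, then $\Omega$ is nondecreasing on $I$.

*Step 3: contact with the deadline.* Assume $h'\ge0$. The delay is Lipschitz, with

$$
\dot D=1-(x/x_0)^\varepsilon e^{\gamma D}.
$$

Almost everywhere on $\{D=L\}$ we have $\dot D=0$, so $x=x_L:=x_0e^{-GL}$. After a change on a null set, $\Omega=\Omega(x_L,\beta(t))$ at every contact date. This is nondecreasing across contact dates.

Suppose a component $I$ begins at a contact date $t_1$. Every right neighborhood of $t_1$ contains a set of positive measure on which $\dot D<0$. There $x>x_0e^{-GD}>x_L$, so $\Omega\ge\Omega(x_L,\beta(t_1))$. By Step 2 this bound holds throughout $I$.

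Suppose $I$ ends at a contact date $t_2<T$. Every left neighborhood of $t_2$ contains a set of positive measure on which $\dot D>0$. There $x<x_0e^{-GD}$, and the right side tends to $x_L$. By continuity and Step 2, $\Omega\le\Omega(x_L,\beta(t_2))$ throughout $I$.

Two dates that are not in the same component have a first and a last contact date weakly between them. Chaining the inequalities through those dates proves monotonicity. ∎

### A.2 Which allocations can be optimal

Fix the prescribed path, with indices $\beta(t)$ and $\Omega(t)$. Given smooth functions $N>0$ and $Y\ge0$ on $[0,T^*]$, define

$$
R=Ny'(s)x/\varepsilon,\qquad C=N\beta i^\eta,\qquad E=N\Omega-Y=R+Ny+C-Y.
$$

In the constructed economy, $N/\sigma$ will be the remaining hazard and $Y$ the flow of state hazard. Impose

$$
\dot E=\gamma R+\kappa C,\qquad -\dot N\ge\sigma Y,\qquad \frac{d}{dt}\big(e^{-\kappa t}N\beta\big)>0. \tag{10}
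$$

Set $\nu=N(0)\beta(0)$. Define $\mu>0$ and an increasing function $F^*$ by $\nu e^{\kappa t+\eta\mu F^*}=N\beta$ and $F^*(T^*)=1$. Let $S^*=\sigma\int_0^t y$, and define

$$
\phi(F^*)=\frac{\dot F^*}{(xe^{Gt})^\varepsilon},\qquad
h(F^*)=Ye^{S^*},\qquad
k(F^*)=\frac{-\dot N/\sigma-Y}{\dot F^*}\,e^{S^*},\qquad
\Phi=\frac{N(T^*)}{\sigma}e^{S^*(T^*)}. \tag{11}
$$

The prescribed path then has capability $F^*$, hazard rate $\lambda^*=-\dot N/\sigma$, service flow $C/\nu$, and total hazard $H^*=N(0)/\sigma$. Let $J^*$ be its services, and set $B=J_0-J^*$.

For any other rule, let $v(t)$ be the date at which the prescribed path reaches $F(t)$. Let $d(t)$ be the Euclidean distance between the rule's shares at $t$ and the prescribed shares at $v(t)$.

**Lemma A.1 (Verification).** *Suppose (10) holds, the prescribed path meets the deadline, and either $Y\equiv0$ or $\sigma\le1$. Suppose $E\ge N\beta i_c^\eta$ at $T^*$, with equality unless $T^*=T_0+L$. Then every feasible rule satisfies*

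$$
H-H^*\ge\big[c-K(\kappa+\sigma\max Y)\big]\int_0^T d^2\,dt. \tag{12}
$$

*The constants $c,K>0$ depend only on the prescribed path, the elasticities, $y$, upper bounds on $G$ and $T_0+L$, and positive upper and lower bounds on $N$.*

*Proof.* The argument uses a verification function, a standard device in optimal control (Clarke, 2013). Stars denote the prescribed path. Starred quantities and $N,Y,R,C,E$ are evaluated at $v(t)$, and $K$ may change from line to line. Put

$$
\Delta=t-v,\qquad \Sigma=S-S^*,\qquad m=(x/x^*)^\varepsilon,\qquad n=(i/i^*)^\eta,\qquad j=\dot v=me^{\gamma\Delta}.
$$

Then $\dot\Delta=1-j$ and $\dot\Sigma=\sigma(y-y^*j)$. Also $\nu b=Cne^{\kappa\Delta}$ and $\lambda=e^{-\Sigma}[\lambda^*j+Y(1-j)]$. Define

$$
Q(t)=\int_0^t(\lambda-\nu b)\,du+\frac N\sigma(1-\Sigma)-\int_{v(t)}^{T^*}C(u)\,du+E\Delta.
$$

*Step 1: the endpoints.* At the start, $Q(0)=H^*-\nu J^*+\nu V_c(T^*)$. Since $\kappa\ge0$, $V_c$ is concave, and so

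$$
\nu V_c(T^*)-\nu V_c(T)\ge N(T^*)\beta(T^*)\,i_c^\eta\,(T-T^*)\ge E(T^*)(T-T^*).
$$

The last inequality holds because either the two coefficients are equal or $T\le T^*$. Together with $e^{-\Sigma}\ge1-\Sigma$, this gives $Q(T)\le H-\nu J+\nu V_c(T^*)$. A feasible rule has $J\ge J^*$. Hence $H-H^*\ge Q(T)-Q(0)$.

*Step 2: the derivative.* Using (10) and $E=R+Ny^*+C-Y$,

$$
\begin{aligned}
\dot Q={}&\lambda^*j\,(e^{-\Sigma}-1+\Sigma)+Y(e^{-\Sigma}-1)(1-j)+N(y^*-y)\\
&+R\big[1-me^{\gamma\Delta}(1-\gamma\Delta)\big]+C\big[1-ne^{\kappa\Delta}+\kappa j\Delta\big].
\end{aligned}
$$

The first term is nonnegative, and $e^z(1-z)\le1$ for all real $z$. Therefore

$$
\dot Q\ge\Gamma+Y(e^{-\Sigma}-1)(1-j)+C\big[\kappa\Delta(j-n)-n(e^{\kappa\Delta}-1-\kappa\Delta)\big], \tag{13}
$$

where $\Gamma=R(1-m)+N(y^*-y)+C(1-n)$.

*Step 3: the quadratic cost.* As a function of the three shares, $\Gamma$ is additively separable and vanishes at the prescribed shares. Its gradient there is $-Ny'(s^*)(1,1,1)$, which is orthogonal to the simplex. Each of its three second derivatives is at least some $2c>0$ on $(0,1]$. So $\Gamma\ge cd^2$.

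*Step 4: the other terms.* Let $\bar d=\int_0^T d\,dt$. The prescribed shares are bounded away from zero, so $|m-1|+|n-1|+|y-y^*|\le Kd$. Since $|\Delta|\le T_0+L$, we have $|\dot\Delta|=|1-j|\le K(d+|\Delta|)$. Gronwall's inequality gives $|\Delta|\le K\bar d$. It follows that $|1-j|\le K(d+\bar d)$ and $|\Sigma|\le K\sigma\bar d$. When $\sigma\le1$, also $|e^{-\Sigma}-1|\le K\sigma\bar d$.

The last two terms of (13) are thus at most $K(\kappa+\sigma\max Y)\,\bar d\,(d+\bar d)$ in absolute value. Integrating, and using $\bar d^{\,2}\le T\int d^2$, proves (12). ∎

**Proof of Proposition 2.** In each case $N$ and $Y$ are chosen so that the bracket in (12) is at least $c/2$. Any optimum then has $d=0$ almost everywhere. So $\Delta=0$, and it coincides with the prescribed path.

(a) Set $Y=N\Omega-E$, where $(N,E)$ solves the linear system

$$
\dot N=-\sigma(N\Omega-E),\qquad \dot E=N\,(Gxy'+\kappa\beta i^\eta),\qquad N(T^*)=1,\quad E(T^*)=\beta(T^*)i_c^\eta.
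$$

At $\sigma=\kappa=0$ the solution has $N\equiv1$ and $E\le\beta(T^*)i_c^\eta$. So $Y>0$, the third condition in (10) holds, and $\dot Y=\dot\Omega-Gxy'$. The solution depends continuously on $(G,\kappa,\sigma)$ in the $C^1$ norm. So the strict inequalities persist for small $\sigma$ and $\kappa$, uniformly in $G\in[0,\bar G]$.

The first two conditions in (10) hold by construction, and $k=0$. If $\dot\Omega>\bar Gxy'$, then $Y$ is increasing, and so is $h$. Take $L=T^*$, so that the path meets the deadline. The date $T_0$ is bounded uniformly in $G$, because

$$
x_0^\varepsilon\int_0^{T_0}e^{\gamma t}dt=\int_0^{T^*}x^\varepsilon e^{\gamma t}dt.
$$

Lemma A.1 applies, and its bracket is at least $c/2$ for small $\sigma$ and $\kappa$.

(b) Set $Y=0$ and

$$
N=\frac1\Omega\exp\int_0^t g\,du,\qquad g=\frac{Gxy'+\kappa\beta i^\eta}{\Omega}.
$$

Then $\dot E=gE=\gamma R+\kappa C$. For small $\kappa$, uniformly in $G\le\bar G$,

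$$
\frac{\dot N}{N}=g-\frac{\dot\Omega}{\Omega}<0,\qquad
\frac{d}{dt}\log\big(e^{-\kappa t}N\beta\big)=g-\kappa+\frac{d}{dt}\log\frac\beta\Omega>0.
$$

So (10) holds. Also $E=N\Omega\ge N\beta i_c^\eta$, because $\Omega>\beta$.

Let $m_0=(x/x_0)^\varepsilon$, which is decreasing and at most one. Along the prescribed path,

$$
e^{\gamma t_0(F^*(t))}=1+\gamma\int_0^t m_0e^{\gamma u}du\ge1+m_0(t)(e^{\gamma t}-1)\ge m_0(t)e^{\gamma t}.
$$

Hence $\dot D\ge0$. Take $L=D(T^*)=T^*-T_0>0$. The path meets the deadline, and Lemma A.1 applies. Neither $N$ nor the constants depend on $\sigma$. So for small $\kappa$ there is $c'>0$, independent of $\sigma$, such that every feasible rule satisfies

$$
\frac{H}{H^*}\ge1+c'\sigma\int_0^T d^2\,dt. \tag{14}
$$

By (11), the time derivative of $\log k(F^*)$ is $\sigma y$ plus a bounded term that does not depend on $\sigma$. So $k$ is increasing for large $\sigma$.

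Finally, suppose $x\le x_0$ and $i\le i_0\le i_c$. At every date the reference then has at least as much capability and at least as large a customer share. If $x<x_0$ somewhere, it has strictly more capability on an interval. So $B>0$. ∎

**The example (7).** Put $a=1/(2\eta)-1\approx22.105$. Then $y=1/2+\sqrt{5s}$ and $\Omega=1/2+\sqrt{5/s}\,(1+ai)$. It follows that

$$
\sqrt{s/5}\,\big[\dot\Omega-Gxy'\big]=a\frac{di}{dt}-\frac{1+ai}{2s}\frac{ds}{dt}-\gamma x\ge0.1657-0.1336-0.0289>0,
$$

since both $(1+ai)/s$ and $x$ are largest at $t=0$.

Next, $\beta/\Omega$ is proportional to $i^{1-\eta}/(1+ai+\sqrt{s/20})$. Its logarithmic derivative, multiplied by the denominator, is at least

$$
\Big(\frac{1-\eta}{i}-a\eta\Big)\frac{di}{dt}-\frac{1}{2\sqrt{20s}}\frac{ds}{dt}\ge0.012-0.002>0.
$$

Since $\kappa=0$, part (b) applies with $\bar G=G$.

### A.3 How far front-loading extends

**Proof of Proposition 3.** Treat $(s,i)$ as coordinates, with $x=1-s-i$. Define

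$$
X=(1-\alpha)\Big(\frac x\varepsilon+\frac i\eta\Big)+\frac{1-\varepsilon}{\varepsilon}s,\qquad
\chi=\Big(\frac1\eta-\frac1\varepsilon\Big)\frac iX.
$$

Differentiating (5) gives

$$
d\log\beta=(1-\alpha)(\theta_+\,d\log i-d\log s),\qquad
d\Omega=y'X\,(\chi\,d\log i-d\log s). \tag{15}
$$

If $\eta<\varepsilon$, then $0<\chi<\theta_-$, and $\chi\to\theta_-$ as $i\to1$. If $\eta\ge\varepsilon$, then $\chi\le0$, and $\chi\to0$ as $i\to0$. In both cases $\sup\chi=\theta_-<\theta_+$. So the differentials in (15) are independent, and $(\beta,\Omega)$ are smooth coordinates. Combining them gives

$$
-(\theta_+-\chi)\,d\log\frac{s}{i^\theta}=(\theta-\chi)\,\frac{d\log\beta}{1-\alpha}+(\theta_+-\theta)\,\frac{d\Omega}{y'X}. \tag{16}
$$

*Step 1: inside the interval.* Both coefficients on the right of (16) are nonnegative. By Proposition 1, the indices at an earlier and a later date satisfy $\beta_1\le\beta_2$ and $\Omega_1\le\Omega_2$. Join the two allocations by first raising $\Omega$ at $\beta_1$ and then raising $\beta$ at $\Omega_2$. This route stays in the set of attainable indices, $\{\Omega\ge\Omega(0,\beta)\}$, because $\Omega(0,\beta)$ is increasing. By (16), $s/i^\theta$ does not rise along it.

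*Step 2: $\theta<\theta_-$.* Choose positive shares at which $\chi>\theta$. Raising $\beta$ at fixed $\Omega$ strictly raises $s/i^\theta$ and strictly lowers $x$. Both effects persist on a short arc along which $\beta$ rises and $\Omega$ is proportional to $\beta^\rho$, for small $\rho\in(0,1)$. On that arc $\beta$, $\Omega$, and $\beta/\Omega$ all have positive derivatives.

*Step 3: $\theta>\theta_+$.* At any positive shares, raising $\Omega$ at fixed $\beta$ strictly raises $s/i^\theta$. This persists on a short arc along which $\Omega$ rises and $\beta$ is proportional to $\Omega^\rho$, for small $\rho>0$.

In Steps 2 and 3, choose the reference before the arc. Take $x_0$ and $i_0$ slightly above the research and customer shares at the chosen point, and set $i_c=1-s_0$. This does not affect $\chi$. On a short enough arc, $x<x_0$, $i<i_0$, and $\min\Omega>\max\beta$. Proposition 2(a) and rescaling give the required economy.

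Finally, $\theta_-\le0$ means $\eta\ge\varepsilon$. The condition $\theta_-\le1$ means $\eta\ge\alpha\varepsilon$, and $\theta_+\ge1$ means $\eta\le\alpha$. ∎

**Proof of Corollary 1.** For $u\ge1$, the function $f_u(s)=s^\alpha+u\alpha s^{\alpha-1}(1-s)$ is strictly decreasing on $(0,1]$. The stock value is an increasing affine function of $f_u(s)$, evaluated at

$$
u=\frac{x/\varepsilon+i/\eta}{x+i}\in[1/\varepsilon,\,1/\eta].
$$

So Proposition 1 implies $f_{1/\eta}(s_2)\ge f_{1/\varepsilon}(s_1)$, where $s_1=s(t_1)$ and $s_2=s(t_2)$. If $s_2\ge\Lambda s_1$, then

$$
f_{1/\eta}(s_2)-f_{1/\varepsilon}(s_1)\le f_{1/\eta}(\Lambda s_1)-f_{1/\varepsilon}(s_1)
=s_1^\alpha\Big[\Lambda^\alpha-1-\frac\alpha\varepsilon(\Lambda-1)\Big]<0,
$$

because $\Lambda^\alpha-1\le\alpha(\Lambda-1)$. This contradiction proves the bound.

For sharpness, take the level curve $f_u(s)=\ell$, and let $u$ run over a compact interval that nearly fills $(1/\varepsilon,1/\eta)$. As $\ell\to\infty$, $s\sim(u\alpha/\ell)^{1/(1-\alpha)}$. So $s$ rises along the curve by a factor as close to $\Lambda$ as desired. By (15), $\beta$ rises along it, and hence $x$ falls.

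Choose $x_0$ and $i_0$ above the initial research and customer shares, and set $i_c=1-s_0$. Perturb the curve as in Step 2 above, so that $\Omega$ is proportional to $\beta^\rho$ for small $\rho$. Proposition 2(b) then applies for small $G$ and $\kappa$.

It remains to make the budget positive. As $G,\kappa\to0$, we have $N\to1/\Omega$ and

$$
\nu B\to\int_0^{T^*}\left[\Big(M-\frac\beta\Omega i^\eta\Big)-\Big(\frac{x}{x_0}\Big)^{\varepsilon}\Big(M-\frac\beta\Omega i_0^\eta\Big)\right]dt,
\qquad M=\frac{\beta(T^*)}{\Omega(T^*)}\,i_c^\eta.
$$

The two terms are the shortfalls of the prescribed path and of the reference from a finished frontier. The integrand depends only on position along the curve, and it is positive at the start. Choose a smooth parametrization that spends almost all its time near the start. Then $B>0$ for small $G$ and $\kappa$. Rescaling preserves its sign. ∎

**Proof of Proposition 4.** Take the arc and the reference from Step 2 of the proof of Proposition 3. Apply Proposition 2(b), with rescaling. The budget is positive, the feasible set does not depend on $\sigma$, and (14) holds.

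*Step 1: front-loaded rules stay away.* The prescribed ratio is strictly increasing. Consider the first and last thirds of $[0,T^*]$. For some $d_0>0$, shares within $d_0$ of the prescribed shares are positive, and all such shares for the first third have a lower ratio than all such shares for the last third.

A rule with a nonincreasing ratio therefore has $d\ge d_0$ at almost every date at which $v(t)$ lies in one of these two thirds. Since $\dot v$ is bounded, the time it spends there is bounded below. So $\int d^2\ge c_1>0$, where $c_1$ is independent of the rule and of $\sigma$. By (14), every such feasible rule has

$$
H\ge(1+c'c_1\sigma)H^*.
$$

*Step 2: end the danger at completion.* Replace $k(F)$ by $k(F)+(p+1)\Phi F^p$ for an integer $p\ge1$, and then set $\Phi$ to zero. Knowledge never exceeds $S(T)$, so no rule's hazard falls. The hazard of the prescribed path tends to $H^*$ as $p\to\infty$. Choose $p$ so that it is below $2H^*$. For large $\sigma$ the new step risk is increasing.

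*Step 3: scale the hazard.* Multiply step risk by $\delta/(2H^*)$, which leaves the feasible set unchanged. The prescribed path now has $P\le H<\delta$. Every feasible rule with a nonincreasing ratio has $H\ge\delta(1+c'c_1\sigma)/2$. For large $\sigma$ this exceeds $\log(1/\delta)$, so $P>1-\delta$. ∎

**Proof of Corollary 2.** (a) Given the safety path, set $\beta(t)=\zeta e^t$ and $i=(\eta\beta/y'(s))^{1/(1-\eta)}$. For small $\zeta>0$ all three shares are positive, and $\min\Omega\ge\min y(s)>\beta(T^*)$. Proposition 2(a) applies.

(b) Prescribe $i=i_0$ and $x=1-i_0-s$. In Appendix A.2, replace the customer weight by $\beta(t)=\zeta e^t$, and define

$$
\Omega=y+y'x/\varepsilon+\beta i_0^\eta.
$$

For large $\zeta$, this $\beta$ exceeds the weight in (5). Also $\dot\Omega>\bar Gxy'$. It remains to ensure that $\beta/\Omega$ has a positive derivative, which holds exactly when $\beta$ grows proportionally faster than $y+y'x/\varepsilon$. Using $\beta(t)=\zeta e^{\zeta t}$ with $\zeta$ large achieves this and keeps the other two properties. The terminal condition $E\ge N\beta i_c^\eta$ holds because $i_c=i_0$.

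In Lemma A.1, use $n=(\min\{i,i_0\}/i_0)^\eta\le1$. Only Step 3 needs a change. Put $C_0=Ny'(s^*)i_0/\eta\le C$. Then

$$
C(1-n)\ge C_0(1-n)\ge C_0\big[1-(i/i_0)^\eta\big].
$$

So $\Gamma$ is at least the function bounded in that step, and $\Gamma\ge cd^2$ still holds. The proof of Proposition 2(b), including (14) and the positive budget, now applies unchanged. Since $i$ is constant, $s/i^\theta$ is strictly increasing for every $\theta$. The three steps in the proof of Proposition 4 give the last claim. ∎
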